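\documentclass[a4paper,10pt,fleqn]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vp}{\varphi}
\newcommand{\oO}{\overline{\Omega}}

\newenvironment{proof}{\noindent {\it Proof.}} {\hspace*{\fill}$\Box$\\}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{Global Uniqueness for Parameter Identification in Variational Inequalities of Second Kind:\\ Viscosity, Yield Stress and Domain from One Boundary Patch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the ellipticity parameter and the friction parameter in the variational inequalities of Bingham flow can be identified simultaneously. The data are the mechanical powers needed to drive the flow from an arbitrarily small patch of the boundary. For incompressible creeping flow in any dimension $d\ge2$ they determine the domain, a Lipschitz viscosity and a bounded measurable, almost everywhere positive yield stress, even if the load is unknown. For the scalar model they determine an anisotropic Lipschitz viscosity. This holds exactly if the yield law is isotropic, and otherwise up to the unavoidable change of variables. The proof uses no uniqueness theorem for a linear inverse problem. It shows that the nonsmooth term, restricted to the solutions of the viscous equation, determines the points of the domain. As a consequence, an output least squares method converges to the true pair of parameters.
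\end{abstract}

\begin{quote}
2020 Mathematics Subject Classification: 35R30, 49J40, 49N45, 76A05\\
Keywords and phrases: Identifiability, ellipticity parameter, friction parameter, semisublinear form, Bingham fluid, Calder\'on problem, local data, cosine transform
\end{quote}

\section{Introduction}

This paper studies uniqueness in the inverse problem that Gwinner \cite{Gw1,Gw2} posed for variational inequalities (VIs) of the second kind. One seeks two distributed parameters at once: an ellipticity parameter $e$ in a bilinear form and a friction parameter $f$ in a nonsmooth functional. Our guiding example, taken from the list in \cite{Gw2}, is the scalar Bingham model. Its {\it direct} problem is to find $u\in\vp+H^1_0(\Omega)$ such that
\begin{equation}\label{model}
\int_\Omega e\nabla u\cdot\nabla(v-u)\,dx+\int_\Omega f\,(|\nabla v|-|\nabla u|)\,dx\ \ge\ \int_\Omega g\,(v-u)\,dx
\end{equation}
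for all $v\in\vp+H^1_0(\Omega)$. For $\Omega\subset\R^2$, $u$ is the axial velocity in a pipe, $e$ the viscosity, $f$ the yield stress, $g$ the pressure drop and $\vp$ the velocity of the wall. With divergence free fields and symmetric gradients one obtains the full Bingham system, see \cite{DL}.

In \cite{Gw1,Gw2} the {\it inverse} problem is treated as a least squares fit to an observed state. Existence of minimizers, convergence of a smoothing procedure and optimality conditions are proved there. The question which data determine $(e,f)$ is left open. We answer it for Bingham models, without any interior observation. The wall is moved only on a small patch $\Gamma\subset\partial\Omega$, and each experiment returns one number, the power needed to maintain the motion.

Our main result is Theorem \ref{main}. Let $d\ge2$, let $e$ be Lipschitz, and let $f\in L^\infty$ be positive almost everywhere. Then these data determine $\Omega$, $e$ and $f$. This holds for the Bingham system, and for (\ref{model}) with a matrix valued $e$. The parameters need not be known near $\Gamma$, and the load need not be known at all. Anisotropic yield laws are covered too.

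We are not aware of an earlier uniqueness theorem for this pair of parameters. For related VIs, Burman, Kn\"oller, Oksanen and Rupp \cite{BKOR} recover a finite dimensional threshold in a smoothed Tresca model with known ellipticity, and C\^arstea, Lassas, Lu, Oksanen and Zhao \cite{CLLOZ} study the recovery of an obstacle. The closest equations are those of double phase type treated by C\^arstea and Kar \cite{CK}, C\^arstea \cite{Ca}, and C\^arstea and Zimmermann \cite{CZ}, with exponents larger than one and data on the whole boundary. Like these authors we separate two homogeneities by varying the amplitude. That a known nonlinear term can remove the invariance under diffeomorphisms was observed in \cite{Ca}.

The usual strategy would be to recover $e$ first from the linear problem $f=0$. For scalar equations in dimension $d\ge3$, uniqueness up to diffeomorphism from one patch was recently obtained for smooth metrics \cite{OA1}, while uniqueness fails for bounded measurable conductivities \cite{OA2}. For local data in the plane see \cite{IUY,Pla}. For the Stokes system we refer to \cite{HLW,IY,LUW}, which need several derivatives of the viscosity and data on the whole boundary. To our knowledge the literature has no linear result for anisotropic Lipschitz coefficients in dimension $d\ge3$, nor for a Lipschitz viscosity with data on a patch.

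We instead obtain both parameters from the nonsmooth term. The data give a weighted $L^1$ norm of the strain rates of all viscous flows driven from $\Gamma$. This norm is the cosine transform of a measure, and the measure lives on a union of linearly independent subspaces, one for each point of $\Omega$. Thus the data determine the points of $\Omega$. The rigidity of $L^p$ norms for $p$ not an even integer is due to Plotkin and Rudin, see \cite{Ru,Ha}, and Markovic \cite{Ma} used it to recover a Riemann surface from its integrable quadratic differentials. The description of points by functionals on boundary data is the Poisson embedding of Lassas, Liimatainen and Salo \cite{LLS}. Here the norm gives only strain rates, and only up to an unknown matrix at each point. Much of the work consists in removing this matrix when the coefficients are merely Lipschitz.

Section 2 introduces the two VIs and extracts two homogeneous functionals from the data. Section 3 provides the required facts on the viscous problem. Section 4 matches the points of two configurations with the same data, and section 5 proves the uniqueness theorem. Section 6 applies it to least squares identification. Section 7 lists some open questions.

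\section{Two variational inequalities and a common framework for identification}

Let $d\ge2$ and fix an open ball $O\subset\R^d$. Let $\Omega\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary such that $\Gamma:=\partial\Omega\cap O\neq\emptyset$. We treat two models together.

\begin{itemize}
\item[(S)] {\it The scalar model.} States $v$ are real valued, $\gamma v=\nabla v$ and $Y=\R^d$. The parameter $e$ is a Lipschitz field of symmetric positive definite matrices on $\oO$.
\item[(B)] {\it The Bingham system.} States $v$ are divergence free vector fields, $\gamma v=\frac12(\nabla v+\nabla v^T)$, and $Y$ is the Euclidean space of symmetric trace free matrices. The parameter $e$ is a positive Lipschitz function on $\oO$.
\end{itemize}

In both models $f$ is a bounded measurable field of symmetric positive definite operators on $Y$ with
\begin{equation}\label{kappa}
|f(x)|\,|f(x)^{-1}|\le\kappa\quad\mbox{a.e. in }\Omega
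\end{equation}
for some constant $\kappa$. We call $f$ {\it isotropic} if it is a scalar function times the identity. Every $f\in L^\infty(\Omega)$ with $f>0$ a.e.\ is thus allowed. Together with a load $g\in L^2$, we call $(\Omega,e,f,g)$ a {\it configuration}.

For an open set $U$ let $W(U)$ be the space of states of class $H^1(U)$, and $X(U)$ the space of smooth states with compact support in $U$. Put $V=W(\Omega)\cap H^1_0$ and $X=X(O)$. The trilinear, semisublinear and linear forms are denoted as in \cite{Gw2}:
\[
t(e;u,v)=\int_\Omega e\gamma u\cdot\gamma v\,dx,\quad s(f;v)=\int_\Omega|f\gamma v|\,dx,\quad l(v)=\int_\Omega g\cdot v\,dx .
\]
We keep the name of $s$ for anisotropic $f$, although $s$ is then not additive in $f$. By the inequalities of Poincar\'e and Korn, $t(e;\cdot,\cdot)$ is $V$-elliptic. Hence for $\vp\in X$ there is exactly one $u\in\vp+V$ with
\begin{equation}\label{VI}
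t(e;u,v-u)+s(f;v)-s(f;u)\ge l(v-u)\quad\forall v\in\vp+V .
\end{equation}
The observed quantity is
\begin{equation}\label{power}
P(\vp)=t(e;u,u)+s(f;u)-l(u).
\end{equation}
This is a boundary measurement on $\Gamma$. Indeed, (\ref{VI}) yields a stress $\sigma$ with $\sigma\cdot\gamma u=e\gamma u\cdot\gamma u+|f\gamma u|$ and $\int\sigma\cdot\gamma v=l(v)$ for $v\in V$. So $P(\vp)=\int\sigma\cdot\gamma\vp-l(\vp)$, which by Green's formula is the power of the traction against $\vp$.

Let $u_\vp\in\vp+V$ solve the {\it viscous problem} $t(e;u_\vp,v)=0$ for all $v\in V$, and set
\[
Q(\vp)=t(e;u_\vp,u_\vp),\qquad N(\vp)=s(f;u_\vp).
\]

\begin{proposition}\label{asym}
For all $\vp\in X$ and $\lambda\in\R$,
\[
\big|P(\lambda\vp)-\lambda^2Q(\vp)-|\lambda|N(\vp)+\lambda\, l(u_\vp)\big|\le C,
\]
where $C$ depends only on $\Omega$, the upper and lower bounds of $e$, $\|f\|_{L^\infty}$ and $\|g\|_{L^2}$.
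\end{proposition}

\begin{proof}
Since $u_\vp$ is linear in $\vp$, we may take $\lambda=1$. Let $w=u-u_\vp\in V$. Testing (\ref{VI}) with $u_\vp$ gives
\[
t(e;w,w)=t(e;u,w)\le s(f;w)+l(w)\le C\|w\|_{H^1}.
\]
So $\|w\|_{H^1}\le C$. The expression to be estimated equals $t(e;w,w)+s(f;u)-s(f;u_\vp)-l(w)$, and is therefore bounded.
\end{proof}

When two configurations are compared we use indices $i=1,2$, and we always assume $\Omega_1\cap O=\Omega_2\cap O$. Adding the expansions for $\vp$ and $-\vp$ gives the following.

\begin{corollary}\label{QNcor}
If $P_1(\lambda\vp)-P_2(\lambda\vp)=o(\lambda)$ as $\lambda\to\infty$ for each $\vp\in X$, then
\begin{equation}\label{QN}
Q_1=Q_2\quad\mbox{and}\quad N_1=N_2\quad\mbox{on }X .
\end{equation}
\end{corollary}

\section{The viscous problem}

A state $v\in H^1_{\rm loc}(U)$ is an {\it $e$-solution} in $U$ if $\int e\gamma v\cdot\gamma\psi=0$ for all $\psi\in X(U)$. When needed, $e$ is extended to $\R^d$ with the same properties. In model (B) we write the local pressure of an $e$-solution as $eq/2$. The equation then becomes
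\begin{equation}\label{stokes}
\Delta v=\nabla q+R,\qquad R=e^{-1}(qI-2\gamma v)\nabla e .
\end{equation}
This is the classical Stokes system with bounded lower order coefficients. So in both models the $L^p$ theory \cite[Chapters 8, 9]{GT}, \cite[Chapter IV]{Ga} gives the following for $2\le p<\infty$.

\begin{itemize}
\item[(R1)] If $v\in V$ and $t(e;v,z)=\int\tilde g\cdot z$ for all $z\in V$, then $\|v\|_{W^{2,p}(\Omega)}\le C\|\tilde g\|_{L^p}$.
\item[(R2)] Let $x\in\oO$ and $r'<r$, where $r$ is small or $B_r(x)\subset\Omega$. If $v\in W(\Omega\cap B_r(x))$ solves this equation in $\Omega\cap B_r(x)$ and vanishes on $\partial\Omega\cap B_r(x)$, then $\|v\|_{W^{2,p}(\Omega\cap B_{r'}(x))}\le C(\|v\|_{H^1}+\|\tilde g\|_{L^p})$.
\end{itemize}

The constants depend on $e$ only through its ellipticity and Lipschitz bounds. We use two more standard facts. On a ball, $\|\gamma v\|_{L^2}$ controls $\|v\|_{H^1}$ modulo constants or rigid motions. Also, a state on a ball can be cut off within the class of states. In (B) one writes $v=\dv\Psi$ with $\Psi$ skew and cuts off $\Psi$.

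By (R1), $u_\vp\in W^{2,p}(\Omega)$ for all $p<\infty$, so $u_\vp\in C^1(\oO)$. Hence we can define linear maps
\[
G(x):X\to Y,\qquad G(x)\vp=\gamma u_\vp(x),\qquad x\in\oO .
\]
For $x\in\Gamma$ choose a unit tangent vector $\tau$, and put $\theta_x=\tau$ in (S) and $\theta_x=\tau\otimes\tau-I/d$ in (B). Since $u_\vp=\vp$ on $\Gamma$,
\begin{equation}\label{tang}
\theta_x\cdot G(x)\vp=\theta_x\cdot\gamma\vp(x),\qquad x\in\Gamma .
\end{equation}
We write $a\odot b=\frac12(a\otimes b+b\otimes a)$. Products of complex vectors are bilinear.

\subsection{Unique continuation and approximation}

\begin{lemma}\label{ucp}
An $e$-solution in a connected open set that vanishes on a nonempty open subset vanishes identically.
\end{lemma}

\begin{proof}
For (S) this is classical \cite{AKS}. For (B) we include a short argument in the manner of Fabre and Lebeau \cite{FL}. It suffices to show, for small $r$ and locally uniformly in $x_0$, that $v=0$ on $B_r(x_0)$ implies $v=0$ on $B_{3r}(x_0)$. Rescale $B_r(x_0)$ to $B_1$ and normalize the pressure to vanish there. By (\ref{stokes}),
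\[
\Delta v=\nabla q+R,\quad\Delta q=-\dv R,\quad|R|\le Cr(|\nabla v|+|q|)\quad\mbox{in }B_4 .
\]
We use the Carleman estimate of Imanuvilov and Puel \cite{IP}. Let $\rho(x)=\exp(\lambda(16-|x|^2))$ with $\lambda$ large and fixed, and let $\|y\|_\tau=\|\exp(\tau\rho)y\|_{L^2}$. If $y\in H^1_0(B_4)$ vanishes on $B_1$ and $\Delta y=h_0+\dv h$, then for large $\tau$
\[
\|\nabla y\|_\tau^2+\tau^2\|y\|_\tau^2\le C\big(\tau^{-1}\|h_0\|_\tau^2+\tau\|h\|_\tau^2\big).
\]
Apply this to $\chi q$ and $\chi v$, where $\chi\in C_c^\infty(B_4)$ equals one on $B_3$. Let $\rho_3$ be the value of $\rho$ on $\partial B_3$. With norms taken over $B_3$ we get
\begin{align*}
\tau\|q\|_\tau^2&\le C\|R\|_\tau^2+C_v\exp(2\tau\rho_3),\\
\|\nabla v\|_\tau^2&\le C\big(\|R\|_\tau^2+\tau\|q\|_\tau^2\big)+C_v\tau\exp(2\tau\rho_3),
\end{align*}
where only $C_v$ depends on $v$ and $r$. For small $r$ the terms with $R$ can be absorbed. Then $\|\nabla v\|^2_\tau\le C_v\tau\exp(2\tau\rho_3)$, and $\tau\to\infty$ gives $\nabla v=0$ on $B_3$.
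\end{proof}

A {\it window} is a ball $B'\subset O$ with centre on $\Gamma$. The next lemma is the duality argument of Lax and Malgrange.

\begin{lemma}\label{runge}
Let $B'$ be a window and $U\subset\Omega\setminus B'$ an open set such that $\Omega\setminus\overline U$ is connected. Let $w\in V$ satisfy $t(e;w,z)=0$ for all $z\in V$ that vanish on $\Omega\setminus\overline U$. Then $w|_U$ lies in the $H^1(U)$ closure of $\{u_\vp|_U:\vp\in X(B')\}$.
\end{lemma}

\begin{proof}
Let $k\in H^1(U)$ be orthogonal to all these $u_\vp$. Define $z\in V$ by $t(e;z,v)=(k,v)_{H^1(U)}$ for $v\in V$. For $\vp\in X(B')$,
\[
t(e;z,\vp)=t(e;z,\vp-u_\vp)=(k,\vp-u_\vp)_{H^1(U)}=0 .
\]
So the extension of $z$ by zero is an $e$-solution in $B'$, and it vanishes there by Lemma \ref{ucp}. Since $z$ is also an $e$-solution in $\Omega\setminus\overline U$, it vanishes on that set. Thus $(k,w)_{H^1(U)}=t(e;z,w)=0$.
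\end{proof}

\subsection{Separation of points}

\begin{proposition}\label{sep}
\begin{enumerate}
\item For distinct $x_1,\dots,x_n\in\Omega$, the map $(G(x_1),\dots,G(x_n)):X\to Y^n$ is onto.
\item For $x\ne y$ in $\oO$ there is $\vp\in X$ with $G(x)\vp\neq0$ and $G(y)\vp=0$.
\item If $d=2$, then $G(x)$ is onto for $x\in\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $Y_x=Y$ for $x\in\Omega$. For $x\in\partial\Omega$ with unit normal $\nu$, put $Y_x=\R\nu$ in (S) and $Y_x=\{a\odot\nu:a\cdot\nu=0\}$ in (B). If a $C^1$ state $v$ vanishes on $\partial\Omega$ near $x$, then $\gamma v(x)\in Y_x$. Conversely, every element of $Y_x$ is attained by some $v\in V\cap C^\infty(\oO)$ supported near $x$. For a boundary point in (B) take
\[
v=\dv\big(\tfrac12\chi\,\delta^2\,(a\otimes\nu-\nu\otimes a)\big),
\]
where $\chi$ is a cutoff function and $\delta$ is the signed distance to $\partial\Omega$, with $\nabla\delta(x)=\nu$. The other cases are clear.

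Let $x_1,\dots,x_n\in\oO$ be distinct, and let $B'$ be a window whose closure avoids them. The image $Z$ of $X(B')$ under $(G(x_j))_j$ is a subspace of $\prod_jY_{x_j}$. We claim that it is the whole product.

Let $v\in V\cap C^\infty(\oO)$, so that $\tilde g=-\dv(e\gamma v)$ is bounded. Put $U_r=\Omega\cap\bigcup_jB_r(x_j)$, and let $w_r\in V$ solve the problem in (R1) with right-hand side $\tilde g\,1_{\Omega\setminus U_r}$. Then $w_r\to v$ in $C^1(\oO)$ as $r\to0$. For small $r$ the set $\Omega\setminus\overline{U_r}$ is connected, and Lemma \ref{runge} applies to $w_r$ and $U_r$. By (R2), and since $Z$ is closed, $(\gamma w_r(x_j))_j\in Z$. Hence $(\gamma v(x_j))_j\in Z$, which proves the claim.

Assertions 1 and 2 follow. If $d=2$ and $x\in\Gamma$, then $\dim Y=2$. The range of $G(x)$ contains the line $Y_x=\theta_x^\perp$, and by (\ref{tang}) it is not contained in this line. This gives assertion 3.
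\end{proof}

\subsection{Local behaviour of strain rates}

By a {\it frozen solution at $x_0$} we mean a smooth solution on $\R^d$ for the constant coefficient $e(x_0)$.

\begin{lemma}\label{blow}
Let $w$ be a frozen solution at $x_0\in\Omega$. There are $\vp_r\in X$ such that $G(x_0+r\,\cdot)\vp_r\to\gamma w$ uniformly on $B_1$ as $r\to0$.
\end{lemma}

\begin{proof}
Let $w_r$ be the $e(x_0+r\,\cdot)$-solution in $B_4$ with the boundary values of $w$. Then $w_r\to w$ in $H^1(B_4)$. By (R2) and compactness the convergence holds in $C^1(\overline{B_1})$. Cut off the state $r\,w_r((\cdot-x_0)/r)$ outside $B_{3r}(x_0)$, and apply Lemma \ref{runge} with $U=B_{2r}(x_0)$. By (R2) there is $\vp_r$ with $|G(x_0+r\,\cdot)\vp_r-\gamma w_r|\le r$ on $B_1$.
\end{proof}

For Lipschitz $e$ a strain rate need not be differentiable everywhere. It is, however, differentiable at its zeros.

\begin{lemma}\label{taylor}
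Let $v$ be an $e$-solution in $B_1$ with $|\gamma v|\le1$ and $\gamma v(0)=0$. Then there is a linear map $L:\R^d\to Y$ with
\[
|\gamma v(y)-Ly|\le C|y|^{3/2},\qquad|y|\le1/8 .
\]
The constant depends only on $d$ and the ellipticity and Lipschitz bounds of $e$.
\end{lemma}

\begin{proof}
By (R2), $\gamma v$ is bounded in $C^{1/2}(B_{3/4})$. Let $h=\chi\,(e(0)-e)\gamma v$, where $\chi\in C_c^\infty(B_{3/4})$ equals one on $B_{1/2}$. Since $\gamma v(0)=0$,
\begin{equation}\label{hbound}
|h(z)|\le C|z|^{3/2},\qquad[h]_{C^{1/2}(B_r)}\le Cr .
\end{equation}
Let $v_1$ be the volume potential with $\int e(0)\gamma v_1\cdot\gamma\psi=\int h\cdot\gamma\psi$ for all $\psi\in X(\R^d)$. Then $\gamma v_1=k_0h+{\rm p.v.}\,k*h$. Here $k_0$ is a constant operator, and $k$ is smooth off the origin, homogeneous of degree $-d$, and has mean zero on spheres. The state $v-v_1$ is an $e(0)$-solution in $B_{1/2}$, so $\gamma(v-v_1)$ is bounded in $C^2(B_{1/4})$.

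For $r=|y|\le1/8$ compare $\gamma v_1(y)$ with the affine function
\[
y\mapsto\int\big[k(-z)+y\cdot(\nabla k)(-z)\big]h(z)\,dz .
\]
By (\ref{hbound}), the term $k_0h(y)$ and the contributions of $|z|<2r$ to both integrals are $O(r^{3/2})$. The contributions of $|z|\ge2r$ differ by at most $C\int_{|z|\ge2r}r^2|z|^{-d-1/2}dz\le Cr^{3/2}$. Thus $\gamma v$ is affine up to an error $C|y|^{3/2}$. The constant term is zero since $\gamma v(0)=0$.
\end{proof}

\begin{corollary}\label{nondeg}
For each $x_0\in\Omega$ there is $\vp\in X$ such that $G(\cdot)\vp$ vanishes at $x_0$ and has an injective derivative there.
\end{corollary}

\begin{proof}
There is a frozen solution with $\gamma w(y)=L_0y$ and $L_0$ injective. In (S) take $w=\frac12y\cdot L_0y$ with $L_0$ symmetric, invertible and ${\rm tr}(e(x_0)L_0)=0$. In (B) take the gradient of the harmonic cubic $y_1(y_2^2+\dots+y_d^2)-\frac{d-1}3y_1^3$, none of whose directional derivatives vanishes identically.

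Choose $\vp_r$ by Lemma \ref{blow}. Then $G(x_0)\vp_r\to0$. After a correction by means of a fixed right inverse of $G(x_0)$ we may assume $G(x_0)\vp_r=0$. By Lemma \ref{taylor}, the derivative $L_r$ of $G(x_0+r\,\cdot)\vp_r$ at $0$ satisfies $|L_ry-L_0y|\le C|y|^{3/2}+o(1)$ for $|y|\le1/8$. Hence $L_r\to L_0$, and $L_r$ is injective for small $r$.
\end{proof}

\section{Rigidity of the semisublinear form}

In this section we consider two configurations with $N_1=N_2$ on $X$.

\subsection{Matching the points}

\begin{theorem}\label{match}
There is a homeomorphism $\Phi:\oO_1\to\oO_2$ with $\Phi(\Omega_1)=\Omega_2$ and $\Phi={\rm id}$ on $\Gamma$, and there are invertible operators $A(x)$ on $Y$, such that
\begin{equation}\label{rel}
G_2(\Phi(x))=A(x)\,G_1(x),\qquad x\in\oO_1 .
\end{equation}
Moreover, for all Borel sets $D\subset\Omega_1$ and all $\vp\in X$,
\begin{equation}\label{loc}
\int_D|f_1G_1\vp|\,dx=\int_{\Phi(D)}|f_2G_2\vp|\,dy .
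\end{equation}
\end{theorem}

\begin{proof}
We proceed in five steps.

{\it Step 1: A measure determined by $N$}

The space $X$ is separable for the seminorm $\|G_1\vp\|_{C(\oO_1)}+\|G_2\vp\|_{C(\oO_2)}$. Choose $\vp_1,\vp_2,\dots$ with dense span such that $\vp_j$ has seminorm at most $2^{-j}$. Define
\[
K_i(x):Y\to\ell^2,\qquad K_i(x)\theta=\big(\theta\cdot G_i(x)\vp_j\big)_{j},\qquad T_i(x)=K_i(x)Y .
\]
The map $K_i$ is norm continuous on $\oO_i$. By Proposition \ref{sep} it vanishes nowhere, $K_i(x)$ is injective for $x\in\Omega_i$, and the subspaces $T_i(x)$, $x\in\Omega_i$, are linearly independent.

Let $\Sigma$ be the unit sphere of $\ell^2$ and $Z_i=\Sigma\cap\bigcup_{x\in\Omega_i}T_i(x)$. Define $\pi_i:Z_i\to\Omega_i$ by $\zeta\in T_i(\pi_i(\zeta))$. Preimages of compact sets under $\pi_i$ are compact, so $Z_i$ and $\pi_i$ are Borel.

Normalize the invariant measure $d\theta$ on the unit sphere of $Y$ so that $\int|\theta\cdot a|\,d\theta=|a|$. Let $\mu_i$ be the image of the measure $|K_i(x)f_i(x)\theta|\,dx\,d\theta$ under
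\[
(x,\theta)\mapsto\frac{K_i(x)f_i(x)\theta}{|K_i(x)f_i(x)\theta|}.
\]
It is a finite even Borel measure on $\Sigma$, carried by $Z_i$. For a finitely supported sequence $c$ and a Borel set $D\subset\Omega_i$,
\begin{equation}\label{cos}
\int_{\pi_i^{-1}(D)}|\langle c,\zeta\rangle|\,d\mu_i(\zeta)=\int_D|f_iG_i\vp|\,dx,\qquad\vp=\sum_jc_j\vp_j .
\end{equation}
Also, $\mu_i(\pi_i^{-1}(D))=0$ if and only if $D$ is a Lebesgue null set.

We claim that $\mu_1=\mu_2$. Recall that a finite even measure $m$ on $S^{n-1}$ is determined by its cosine transform $c\mapsto\int|c\cdot\omega|\,dm(\omega)$, see \cite[Section 3.5]{Sch}. Let $\zeta^n$ be the projection of $\zeta$ onto the first $n$ coordinates. By (\ref{cos}) and $N_1=N_2$, the images of $|\zeta^n|\,d\mu_i$ under $\zeta\mapsto\zeta^n/|\zeta^n|$ have the same cosine transform. So $\int\psi(\zeta^n/|\zeta^n|)\,|\zeta^n|\,d\mu_i$ is independent of $i$ for every bounded continuous $\psi$ on $\Sigma$. The claim follows as $n\to\infty$ by dominated convergence.

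{\it Step 2: Matching almost all points}

Since $\mu_1$ is carried by $Z_2$, Fubini's theorem shows that for a.e.\ $x\in\Omega_1$, almost every vector of $T_1(x)$ lies in one of the subspaces $T_1(x)\cap T_2(y)$, $y\in\Omega_2$. These subspaces are linearly independent, so at most $\dim Y$ of them are nonzero. A finite union of proper subspaces is a null set. Hence $T_1(x)=T_2(y)$ for some $y\in\Omega_2$. The same holds with the indices exchanged.

The relation $T_1(x)=T_2(y)$ is closed in $\Omega_1\times\Omega_2$. It is therefore the $\sigma$-compact graph of a Borel isomorphism $\Phi_0:\Omega_1'\to\Omega_2'$ between sets of full measure. For $D\subset\Omega_1'$ we have $\pi_1^{-1}(D)=\pi_2^{-1}(\Phi_0(D))$. Thus $\Phi_0$ and its inverse preserve null sets. By (\ref{cos}) and density, (\ref{loc}) holds for $\Phi_0$ and $D\subset\Omega_1'$.

{\it Step 3: The operators $A(x)$}

Let $\omega>0$ be the Lebesgue density of the measure $D\mapsto|\Phi_0(D)|$. Using (\ref{loc}) for a countable dense set of $\vp$, we find for a.e.\ $x$ and $y=\Phi_0(x)$ that
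\[
|f_1(x)G_1(x)\vp|=\omega(x)\,|f_2(y)G_2(y)\vp|\qquad\forall\vp\in X .
\]
As $G_1(x)$ is onto, there is an orthogonal operator $U$ on $Y$ with $\omega(x)f_2(y)G_2(y)=Uf_1(x)G_1(x)$. By (\ref{kappa}), with a common $\kappa$, we obtain
\begin{equation}\label{cond}
G_2(y)=A\,G_1(x)\quad\mbox{for some invertible $A$ with }|A|\,|A^{-1}|\le\kappa^2 .
\end{equation}

{\it Step 4: Matching all points}

Let $\mathcal G$ be the set of all $(x,y)\in\oO_1\times\oO_2$ that satisfy (\ref{cond}). For such a pair $K_2(y)=K_1(x)A^T$. The norms of $K_1$ and $K_2$ lie between two positive constants, so $|A|$ and $|A^{-1}|$ are bounded below. By (\ref{cond}) they are then bounded above. Hence $\mathcal G$ is compact. Its two projections are dense by Step 3, so they equal $\oO_1$ and $\oO_2$.

On $\mathcal G$ we have $\ker G_1(x)=\ker G_2(y)$. By assertion 2 of Proposition \ref{sep}, each of these kernels determines its point. So $\mathcal G$ is the graph of a bijection $\Phi$, which is a homeomorphism because $\mathcal G$ is compact. Comparing kernels shows that $\Phi$ extends $\Phi_0$, and invariance of domain gives $\Phi(\Omega_1)=\Omega_2$. This proves (\ref{rel}) and (\ref{loc}).

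{\it Step 5: The patch is fixed}

Suppose that $x\in\Gamma$ and $y=\Phi(x)\ne x$. Choose $\psi\in X(B_1)$ with $\theta_x\cdot\gamma\psi(0)=1$, and put $\vp_r=r\psi((\cdot-x)/r)$. For small $r$, $\vp_r$ belongs to $X$ and vanishes in a fixed neighbourhood of $y$. Since $\|\vp_r\|_{H^1}\to0$, (R2) gives $G_2(y)\vp_r\to0$. Hence $G_1(x)\vp_r\to0$ by (\ref{rel}). But $\theta_x\cdot G_1(x)\vp_r=1$ by (\ref{tang}), a contradiction.
\end{proof}

Suppose that $G_1(x_0)$ is onto, with right inverse $E:Y\to X$. Then near $x_0$,
\begin{equation}\label{Aform}
A(x)=G_2(\Phi(x))E\,(G_1(x)E)^{-1}.
\end{equation}
So $A$ is continuous on $\Omega_1$, and on $\Omega_1\cup\Gamma$ if $d=2$.

\subsection{Differentiability of the matching}

\begin{proposition}\label{diff}
\begin{enumerate}
\item $\Phi:\Omega_1\to\Omega_2$ is a $C^1$ diffeomorphism, and $A\in W^{1,p}_{\rm loc}(\Omega_1)$ for all $p<\infty$.
\item Almost everywhere in $\Omega_1$,
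\begin{equation}\label{frel}
|f_1a|=|\det D\Phi|\,|(f_2\circ\Phi)Aa|\qquad\forall a\in Y .
\end{equation}
\item Let $x_0\in\Omega_1$ and $M=D\Phi(x_0)$, and let $w$ be a real or complex frozen solution at $x_0$. Then near $y=0$ there is an $e_2(\Phi(x_0))$-solution $\tilde w$ with
\begin{equation}\label{frozen}
\gamma\tilde w(y)=A(x_0)\,(\gamma w)(M^{-1}y).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Fix $x_0\in\Omega_1$ and $y_0=\Phi(x_0)$. Choose $\vp$ by Corollary \ref{nondeg} for the second configuration at $y_0$, and let $E$ be a right inverse of $G_2(y_0)$. For $x$ near $x_0$ put
\[
\vp^x=\vp-E\,\big(G_2(\Phi(x))E\big)^{-1}G_2(\Phi(x))\vp .
\]
This varies continuously in a finite dimensional space, and $\vp^{x_0}=\vp$. We have $G_2(\Phi(x))\vp^x=0$, and so $G_1(x)\vp^x=0$.

Let $L_1(x)$ be the derivative of $G_1(\cdot)\vp^x$ at $x$, and $L_2(x)$ that of $G_2(\cdot)\vp^x$ at $\Phi(x)$. By Lemma \ref{taylor} they exist, and the difference quotients converge to them uniformly in $x$. Hence $L_1$ and $L_2$ are continuous, and $L_2(x)$ is injective near $x_0$. As $x'\to x$, (\ref{rel}) gives
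\begin{align*}
&L_2(x)\big(\Phi(x')-\Phi(x)\big)+o(|\Phi(x')-\Phi(x)|)\\
&\qquad=A(x)L_1(x)(x'-x)+o(|x'-x|).
\end{align*}
It follows first that $|\Phi(x')-\Phi(x)|=O(|x'-x|)$, and then that $\Phi$ has the continuous derivative $(L_2^TL_2)^{-1}L_2^TAL_1$. The same applies to $\Phi^{-1}$. The regularity of $A$ follows from (\ref{Aform}) and (R1).

\item Change variables in (\ref{loc}) and use that $G_1(x)$ is onto.

\item By linearity we may assume that $w$ is real. Take $\vp_r$ from Lemma \ref{blow}. By (\ref{rel}) and part 1, the fields $G_2(y_0+r\,\cdot)\vp_r$ converge uniformly on a small ball to the right-hand side of (\ref{frozen}). They are strain rates of $e_2(y_0+r\,\cdot)$-solutions. After subtraction of constants or rigid motions these solutions converge in $H^1$, and their limit is the required $\tilde w$.
\end{enumerate}
\end{proof}

\section{The uniqueness theorem}

We need two continuation results. Let $J$ denote the rotation of $\R^2$ by $\pi/2$.

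\begin{lemma}\label{conf}
Let $\Phi$ be as in Theorem \ref{match}. If $D\Phi(x)$ is a multiple of an orthogonal matrix for all $x\in\Omega_1$, then $\Phi={\rm id}$.
\end{lemma}

\begin{proof}
Let $B'$ be a window. Extend $\Phi$ by the identity to the connected open set $\Omega_1\cup B'$. The extension is continuous and injective, and it is of class $W^{1,d}$ because $\int_{\Omega_1}|D\Phi|^d=|\Omega_2|$. It preserves orientation on an open subset, hence everywhere. So $|D\Phi|^d=\det D\Phi$ a.e. Such maps are holomorphic for $d=2$ by Weyl's lemma. For $d\ge3$ they are M\"obius transformations by the Liouville theorem of Gehring and Reshetnyak, see \cite[Chapter 5]{IM}. Thus the extension is real analytic, and it is the identity on an open set.
\end{proof}

\begin{lemma}\label{plane}
Let $d=2$, and let $\alpha,\beta\in H^1_{\rm loc}(\Omega)\cap C(\Omega\cup\Gamma)$ satisfy $\nabla\alpha=Je\nabla\beta$. If $\alpha=1$ and $\beta=0$ on $\Gamma$, then the same holds in $\Omega$.
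\end{lemma}

\begin{proof}
We have $\dv(e\nabla\beta)=0$. Test this equation with $\chi^2(\pm\beta-\delta)_+$, where $\chi\in C_c^\infty(O)$, and let $\delta\downarrow0$. This shows that $\nabla\beta$, and hence $\nabla\alpha$, is locally square integrable up to $\Gamma$. The extensions of $\alpha$ by $1$ and of $\beta$ by $0$ to a small window are therefore of class $H^1$ and satisfy the same system. By the scalar case of Lemma \ref{ucp}, $\beta$ vanishes in the window and then in $\Omega$. Hence $\alpha=1$.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$, and let $(\Omega_i,e_i,f_i,g_i)$, $i=1,2$, be configurations with $\Omega_1\cap O=\Omega_2\cap O$. Suppose that $P_1=P_2$ on $X$, or only that (\ref{QN}) holds.
\begin{enumerate}
\item In model (S) there is a homeomorphism $\Phi:\oO_1\to\oO_2$ that fixes $\Gamma$ pointwise and is a $C^1$ diffeomorphism of $\Omega_1$ onto $\Omega_2$, such that
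\begin{align}
e_1&=|\det D\Phi|\,D\Phi^{-1}(e_2\circ\Phi)D\Phi^{-T},\label{egauge}\\
f_1^2&=|\det D\Phi|^2\,D\Phi^{-1}(f_2^2\circ\Phi)D\Phi^{-T}\quad\mbox{a.e.}\label{fgauge}
\end{align}
\item In model (S) with isotropic $f_1$ and $f_2$, we have $\Omega_1=\Omega_2$, $e_1=e_2$ and $f_1=f_2$ a.e.
\item In model (B), with isotropic or anisotropic $f_1$ and $f_2$, we have $\Omega_1=\Omega_2$, $e_1=e_2$ and $f_1=f_2$ a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{QNcor} we may use $\Phi$ and $A$ from section 4. Write $u^i_\vp$ for the viscous solutions. Steps 1--3 treat (S), and Steps 4--6 treat (B).

For a symmetric positive definite matrix $e$ let
\[
\mathcal N(e)=\{\xi\in\C^d\setminus\{0\}:\xi\cdot e\xi=0\}.
\]
Its elements are the vectors $a+ib$ with $a,b$ real, $e$-orthogonal and of equal positive $e$-length. Hence $\mathcal N(e)$ spans $\C^d$, it is connected if $d\ge3$, and a real quadratic form that vanishes on it is a multiple of $e$.

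{\it Step 1: The form of $A$ in model (S)}

Put $H=D\Phi^TA$. Then (\ref{rel}) reads
\begin{equation}\label{Hrel}
\nabla(u^2_\vp\circ\Phi)=H\,\nabla u^1_\vp .
\end{equation}
Apply (\ref{frozen}) to $w=\exp(\xi\cdot x)$ with $\xi\in\mathcal N(e_1(x_0))$, and put $\eta=M^{-T}\xi$. The field $A(x_0)\xi\exp(\eta\cdot y)$ is the gradient of a solution for $e_2(\Phi(x_0))$. So $A(x_0)\xi$ is a nonzero multiple of $\eta$, and $\eta\in\mathcal N(e_2(\Phi(x_0)))$.

Denote the right-hand side of (\ref{egauge}) by $\Phi^*e_2$. The second property gives
\begin{equation}\label{confe}
\Phi^*e_2=c\,e_1
\end{equation}
with a continuous function $c>0$. The first property says that every $\xi\in\mathcal N(e_1(x_0))$ is an eigenvector of $H(x_0)$.

If $d\ge3$, the eigenvalue is continuous on a connected set and takes finitely many values. So $H=\alpha I$ with a continuous real function $\alpha$. If $d=2$, the real matrices $H$ and $Je_1$ have the common eigenvectors $\xi,\bar\xi$, and the eigenvalues of $Je_1$ are not real. So $H=\alpha I+\beta Je_1$ with real functions $\alpha,\beta$.

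{\it Step 2: $H=I$}

Let $d\ge3$. Since $G_1(x_0)$ is onto, some functions $z_j=u^1_{\vp_j}$, $j=1,\dots,d$, are $C^1$ coordinates near $x_0$. By (\ref{Hrel}), $d(u^2_{\vp_j}\circ\Phi)=\alpha\,dz_j$. So locally $\alpha$ is a function of $z_j$ alone, for each $j$. Hence $\alpha$ is constant, and $u^2_\vp\circ\Phi-\alpha u^1_\vp$ is constant on $\oO_1$. On $\Gamma$ this function equals $(1-\alpha)\vp$. Therefore $\alpha=1$.

Let $d=2$. We first show that $D\Phi\in W^{1,p}_{\rm loc}(\Omega_1)\cap C(\Omega_1\cup\Gamma)$. Put $\hat e_i=e_i/\sqrt{\det e_i}$, so that $\Phi^*\hat e_2=\hat e_1$ by (\ref{confe}). Fix $x_0\in\Omega_1\cup\Gamma$. Solving the Dirichlet problem with affine data on a small disc, as in Lemma \ref{blow}, we obtain $W^{2,p}$ coordinates $z$ near $\Phi(x_0)$ whose components are $\hat e_2$-solutions. The components of $z\circ\Phi$ are $\hat e_1$-solutions of finite energy in $\Omega_1$ near $x_0$. If $x_0\in\Gamma$, they are continuous up to $\Gamma$ and equal $z$ there. By (R2), applied to $z\circ\Phi-z$ in the boundary case, $z\circ\Phi$ is of class $W^{2,p}$ near $x_0$. The assertion follows from $D\Phi=(Dz\circ\Phi)^{-1}D(z\circ\Phi)$.

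Thus $\alpha,\beta\in W^{1,p}_{\rm loc}(\Omega_1)\cap C(\Omega_1\cup\Gamma)$. Take the curl of (\ref{Hrel}) and use $\dv(e_1\nabla u^1_\vp)=0$. This gives
\[
(J\nabla\alpha+e_1\nabla\beta)\cdot\nabla u^1_\vp=0\qquad\forall\vp\in X,
\]
that is, $\nabla\alpha=Je_1\nabla\beta$.

On $\Gamma$ the functions $u^2_\vp\circ\Phi$ and $u^1_\vp$ have the same tangential derivative, and $G_1$ is onto. So $H^T\tau=\tau$ for the unit tangent $\tau$, which means $\alpha\tau-\beta e_1J\tau=\tau$. The scalar product with $J\tau$ gives $\beta=0$, and then $\alpha=1$, on $\Gamma$. Lemma \ref{plane} yields $H=I$.

{\it Step 3: The parameters in model (S)}

By (\ref{confe}) and Step 2, every field $b=e_1\nabla u^1_\vp\in W^{1,p}$ satisfies $\dv b=\dv(cb)=0$. Near any point, $d$ such fields $b_j$ form a frame. A test field $\Xi$ supported there can be written as $\sum\zeta_jb_j$ with compactly supported $\zeta_j\in W^{1,p}$. Then
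\[
\int c\,\dv\Xi\,dx=\sum_j\int c\,b_j\cdot\nabla\zeta_j\,dx=0 .
\]
So $c$ is constant. A change of variables gives $Q_2=cQ_1$, and hence $c=1$. This is (\ref{egauge}). Since $A=D\Phi^{-T}$, (\ref{frel}) is (\ref{fgauge}).

If $f_1$ and $f_2$ are isotropic, (\ref{fgauge}) shows that $D\Phi$ is a multiple of an orthogonal matrix a.e., and so everywhere by continuity. Lemma \ref{conf} gives $\Phi={\rm id}$. Assertions 1 and 2 are proved.

{\it Step 4: $\Phi={\rm id}$ in model (B)}

For $\xi\in\mathcal N(I)$ and $a\ne0$ with $a\cdot\xi=0$, the field $w=a\exp(\xi\cdot x)$ is a frozen solution. By (\ref{frozen}), with $\eta=M^{-T}\xi$,
\begin{equation}\label{expo}
A(x_0)(a\odot\xi)\,\exp(\eta\cdot y)
\end{equation}
is the strain rate of a Stokes flow with constant viscosity. Such flows are biharmonic, so $\eta\cdot\eta=0$. Hence $M^{-1}M^{-T}$ is a multiple of $I$, and Lemma \ref{conf} gives $\Phi={\rm id}$. From now on $\Omega_1=\Omega_2=\Omega$, $G_2=AG_1$ and $\eta=\xi$.

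{\it Step 5: $A=I$}

Every strain rate $h$, viewed as a field of bilinear forms, satisfies the Saint-Venant conditions
\begin{equation}\label{SV}
\partial_m^2h(n,n)+\partial_n^2h(m,m)=2\,\partial_m\partial_nh(m,n),\qquad m,n\in\C^d,
\end{equation}
in the sense of distributions. These conditions are preserved under rescaling and uniform limits. Given $x_0$ and a frozen solution $w$, let $h_r=G_1(x_0+r\,\cdot)\vp_r\to\gamma w$ be as in Lemma \ref{blow}. For a coefficient such as $A$ we write $A_r=A(x_0+r\,\cdot)$. Both $h_r$ and $A_rh_r$ satisfy (\ref{SV}).

{\it The case $d\ge3$.} Insert (\ref{expo}) in (\ref{SV}) with $n\cdot\xi=0$ and $m\cdot\xi\ne0$. It follows that the quadratic form $A(x_0)(a\odot\xi)$ vanishes on the hyperplane $\xi\cdot x=0$, and so is divisible by $\xi\cdot x$. In particular
\[
A(x_0)(\xi\odot\xi)=b(\xi)\odot\xi,
\]
where $b$ is uniquely determined and smooth on $\mathcal N(I)$. Since $d\ge3$, there is a tangent vector $a$ of $\mathcal N(I)$ at $\xi$, that is $a\cdot\xi=0$, which is not parallel to $\xi$. Differentiation along $a$ gives
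\[
2A(x_0)(a\odot\xi)=\partial_ab\odot\xi+b\odot a .
\]
So $(b\cdot x)(a\cdot x)$ is divisible by $\xi\cdot x$, and $b$ is parallel to $\xi$. Thus every $\xi\odot\xi$ is an eigenvector of $A(x_0)$. These tensors form a connected set that spans the complexification of $Y$. As in Step 1 we conclude that $A=\alpha I$.

The function $\alpha\in W^{1,p}_{\rm loc}$ is differentiable at almost every $x_0$. At such a point
\[
r^{-1}(\alpha_r-\alpha(x_0))\,h_r\to(\nabla\alpha(x_0)\cdot x)\,\gamma w
\]
uniformly, so the limit satisfies (\ref{SV}). Choose axes with $\nabla\alpha(x_0)\cdot x=kx_1$, and take the Poiseuille flow $w=(x_2^2,0,\dots,0)$. The only nonzero entries of the limit are $h_{12}=h_{21}=kx_1x_2$, and (\ref{SV}) gives $k=0$. So $\alpha$ is constant. The relation $G_2=\alpha G_1$ extends to $\Gamma$ by continuity, and (\ref{tang}) gives $\alpha=1$.

{\it The case $d=2$.} Identify $h\in Y$ with $h_{11}+ih_{12}\in\C$, and write $z=x_1+ix_2$ and $\partial=\frac12(\partial_1-i\partial_2)$. On a disc, $h$ is the strain rate of an $e$-solution if and only if
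\begin{equation}\label{cplx}
{\rm Re}\,\partial^2h=0,\qquad{\rm Re}\,\partial^2(ieh)=0 .
\end{equation}
The first equation is (\ref{SV}), and the second says that $\dv(eh)$ is curl free. So for every $k\in\C$, the fields $k\bar z^2$ and $kz$ are strain rates of frozen solutions.

Write $A(x_0)h=a_1h+a_2\bar h$ with $a_1,a_2\in\C$. Applying (\ref{frozen}) to $k\bar z^2$ gives ${\rm Re}(a_2\bar k)=0$ for all $k$, so $a_2=0$. Thus $A$ is multiplication by $\alpha+ie_1\beta$, with real $\alpha,\beta\in W^{1,p}_{\rm loc}(\Omega)\cap C(\Omega\cup\Gamma)$.

Let $\alpha$ and $\beta$ be differentiable at $x_0$, and take $\gamma w=kz$. The three fields $h_r$, $ie_{1,r}h_r$ and $A_rh_r$ satisfy the first equation of (\ref{cplx}). Hence so does
\[
\lim_{r\to0}r^{-1}\big(A_r-\alpha(x_0)-i\beta(x_0)e_{1,r}\big)h_r=\ell\,kz,
\]
where $\ell(x)=(\nabla\alpha+ie_1\nabla\beta)(x_0)\cdot x$. This gives ${\rm Re}(k\,\partial\ell)=0$ for all $k$. So $\partial\ell=0$, which is the equation $\nabla\alpha=Je_1\nabla\beta$ at $x_0$.

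For $x\in\Gamma$, (\ref{tang}) and the surjectivity of $G_1(x)$ give $A(x)^T\theta_x=\theta_x$. As $A(x)$ is multiplication by a complex number, this number is $1$. Lemma \ref{plane} yields $A=I$.

{\it Step 6: The parameters in model (B)}

Now $G_1=G_2$, and (\ref{frel}) gives $f_1^2=f_2^2$, hence $f_1=f_2$ a.e. Let the Lipschitz function $c=e_2/e_1$ be differentiable at $x_0$. The fields $h_r$ solve the rescaled equations for both viscosities. Hence for $\psi\in X(B_1)$,
\[
0=\int r^{-1}(c_r-c(x_0))\,e_{1,r}h_r\cdot\gamma\psi\,dx\ \to\ e_1(x_0)\int(\nabla c(x_0)\cdot x)\,\gamma w\cdot\gamma\psi\,dx .
\]
So $\dv((\nabla c(x_0)\cdot x)\gamma w)$ is a gradient. Choose axes with $\nabla c(x_0)\cdot x=kx_2$, and take $w=(x_2^2,0,\dots,0)$. The divergence is then $(2kx_2,0,\dots,0)$, which forces $k=0$. Thus $c$ is constant, and $Q_2=cQ_1$ gives $c=1$. This proves assertion 3.
\end{proof}

\begin{remark}
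The change of variables in assertion 1 cannot be removed. Let $\Phi$ be a smooth diffeomorphism of $\oO$ that fixes the boundary. Define $e_1$ and $f_1$ by (\ref{egauge}) and (\ref{fgauge}), and put $g_1=|\det D\Phi|\,g_2\circ\Phi$. Then $u\mapsto u\circ\Phi$ transforms one VI into the other and preserves $P$.
\end{remark}

\section{The optimization approach}

We now show that a least squares method, in the spirit of \cite{Gw1,Gw2}, recovers the true parameters from growing finite sets of noisy measurements. In either model let $\Omega$ and $g$ be given and let $f$ be isotropic. With fixed positive bounds, put
\[
E^{\rm ad}=\{e:\underline e\le e\le\overline e,\ {\rm Lip}\,e\le L\},\qquad F^{\rm ad}=\{f\in L^\infty(\Omega):\underline f\le f\le\overline f\}.
\]
Let $(e^\dagger,f^\dagger)\in E^{\rm ad}\times F^{\rm ad}$ be the true pair. Let $\{\vp_k\}$ be dense in the unit sphere of $X$ for the $H^1(O)$ norm. At stage $n$ we choose an amplitude $\lambda_n$ and observe $3n$ numbers $p^n_{k,m}$ with
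\[
|p^n_{k,m}-P(e^\dagger,f^\dagger;m\lambda_n\vp_k)|\le\delta_n,\qquad1\le k\le n,\quad m\in\{-1,1,2\}.
\]
The misfit function is
\[
\mathcal J_n(e,f)=\lambda_n^{-2}\sum_{k=1}^n2^{-k}\sum_m\big|P(e,f;m\lambda_n\vp_k)-p^n_{k,m}\big|^2 .
\]

\begin{theorem}\label{ols}
Suppose that $\lambda_n\to\infty$ and $\delta_n/\lambda_n\to0$. Let $(e_n,f_n)\in E^{\rm ad}\times F^{\rm ad}$ satisfy
\[
\mathcal J_n(e_n,f_n)-\inf_{E^{\rm ad}\times F^{\rm ad}}\mathcal J_n\to0 .
\]
Then $e_n\to e^\dagger$ uniformly, and $f_n\to f^\dagger$ weakly$^*$ in $L^\infty(\Omega)$.
\end{theorem}

\begin{proof}
Since $\mathcal J_n(e^\dagger,f^\dagger)\le3\delta_n^2/\lambda_n^2$, we have $\mathcal J_n(e_n,f_n)\to0$. Fix $k$. Let $a_n$, $b_n$, $c_n$ be the differences of the values of $\lambda_nQ(\vp_k)$, $N(\vp_k)$, $l(u_{\vp_k})$ for $(e_n,f_n)$ and for $(e^\dagger,f^\dagger)$. Proposition \ref{asym} gives
\[
m^2a_n+|m|\,b_n-m\,c_n\to0,\qquad m=-1,1,2 .
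\]
This linear system is nonsingular, so $a_n\to0$ and $b_n\to0$.

Every subsequence has a further subsequence along which $e_n\to e\in E^{\rm ad}$ uniformly and $f_n\to f\in F^{\rm ad}$ weakly$^*$. The viscous solutions then converge strongly in $H^1$, so $Q(\vp_k)$ and $N(\vp_k)$ pass to the limit. Thus $(e,f)$ and $(e^\dagger,f^\dagger)$ satisfy (\ref{QN}) on all $\vp_k$, and on $X$ by continuity and homogeneity. Theorem \ref{main} gives $(e,f)=(e^\dagger,f^\dagger)$. Hence the whole sequence converges.
\end{proof}

\begin{remark}
If the $f_n$ stay in a compact subset of $L^\infty(\Omega)$, they converge in norm. Moreover, the state in (\ref{power}) may be computed with a smoothed modulus $M_\varepsilon$ from \cite{Gw2}, which is even, convex and within $O(\varepsilon)$ of the modulus. The estimate in the proof of Proposition \ref{asym} becomes $t(e;w,w)\le C\|w\|_{H^1}+C\varepsilon$. So that proposition and Theorem \ref{ols} remain valid, even for fixed $\varepsilon$.
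\end{remark}

\section{Concluding remarks and outlook}

For Bingham models the nonsmooth term makes both parameters, and the domain, identifiable from one boundary patch. The result has several limits. We need $f>0$ almost everywhere, since for $f=0$ one is left with the linear problem. Lipschitz continuity of $e$ is used in particular for unique continuation and in Lemma \ref{taylor}. We also use infinitely many experiments with unbounded amplitudes. We have proved no stability estimate, and so no rate in Theorem \ref{ols}.

The Tresca contact problems of \cite{Gw2} are not covered. There the semisublinear form is carried by the contact surface, so an analogue of Theorem \ref{match} could match only the points of that surface. It remains open whether surface friction helps to determine a nonsmooth elasticity tensor in the interior.

\end{document}
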